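# Every distortion risk measure is smooth in typical long-horizon MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study risk measures of the infinite-horizon discounted return in a finite communicating Markov decision process (MDP), as functions of the policy parameter. We prove that, with at least three actions and a long enough horizon, almost every reward function makes every distortion risk measure smooth. The distortion may be discontinuous, and a single smoothness constant serves for all distortions. This covers value at risk and conditional value at risk, and smoothness extends to cumulative prospect theory. For $k$ derivatives, an effective horizon of order $kK^8/\underline\pi$ suffices, where $K$ is the number of states and $\underline\pi$ is a lower bound on the action probabilities. This threshold does not depend on the transition probabilities. The same conclusion holds for every non-degenerate reward function and almost every discount factor near one. As an application, policy gradient reaches a stationary point of an arbitrary distortion risk measure at rate $O(1/\sqrt N)$ in the number of iterations, with no change to the objective.

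## 1 Introduction

Risk-sensitive reinforcement learning (RL) replaces the expected return by a functional of the return distribution. Common choices are value at risk (VaR), conditional value at risk (CVaR), general distortion risk measures (DRMs), and the value in cumulative prospect theory (CPT) [Tversky and Kahneman, 1992].

The analysis of policy gradient algorithms usually needs the objective to be smooth in the policy parameter. Vijayan and Prashanth [2023] obtain an $O(1/\sqrt N)$ rate for any smooth risk measure with an accurate estimator. They show that a DRM is smooth when episodes have bounded length and the distortion has two bounded derivatives. They leave open both unbounded episodes and non-smooth distortions, such as those of CVaR and CPT. For the latter, they suggest smoothing the distortion.

With bounded episodes the obstruction is real. The return takes finitely many values, so VaR is either constant or discontinuous in the policy. A single reward that equals $0$ with probability $\theta$, and $1$ otherwise, has CVaR $(1-\theta/u)^+$ at level $u$, which has a kink.

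In this paper, we show that lifting the restriction on the horizon typically removes the restriction on the distortion. Discounting places the random choices made at different times on different scales. When the horizon is long, every scale receives many such choices, and together they smooth the return distribution. This happens even though the MDP is finite and its rewards are deterministic.

Our contributions are as follows. First, we give a condition under which the entire quantile function of the return is smooth in the policy parameter, uniformly in the quantile level. Second, we verify this condition for almost every reward function above an explicit horizon, with no bound on the mixing time. We also verify it for a fixed reward function and almost every discount factor near one. Third, we show that the horizon must grow with both the number of states and $1/\underline\pi$. Finally, we derive a gradient formula and a non-asymptotic convergence bound for all DRMs, and we prove smoothness of the CPT value.

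**Related work.** Tamar et al. [2015] derive a CVaR gradient assuming that the return is continuous and that VaR and CVaR have bounded gradients. Their bias bound also assumes a positive density at the quantile. For discrete rewards they suggest adding noise, which changes the objective. Regularity assumptions of the same kind appear in quantile optimization [Jiang et al., 2022], and Prashanth et al. [2016] assume that the CPT value has three continuous derivatives. We derive such properties from the MDP itself, and we know of no earlier result that does so for finite MDPs with deterministic rewards.

With one state and two actions, the return distribution is a Bernoulli convolution, as is known in distributional RL [Bellemare et al., 2023]. Erdős [1940] proved that its density has any prescribed number of derivatives for almost every discount factor near one; see also Kahane [1971] and Peres et al. [2000]. We use their counting of scales, and Erdős's splitting of time into arithmetic progressions. For independent digits taking at least three values, Shmerkin and Solomyak [2016, Proposition 3.1] obtain some positive power of Fourier decay for typical digit values. Jordan et al. [2011] observe that typical Bernoulli convolutions near one have positive density inside their support. Saglietti et al. [2018] recover a convolution structure by conditioning, a device we also use. Bárány et al. [2021] prove typical absolute continuity for dependent digits under a transversality condition.

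Our new ingredients are high-order Fourier decay that is uniform over the policies of an arbitrary communicating MDP, positivity of the density in that generality, and derivative bounds for quantiles that remain uniform in both tails.

Section 2 sets up the problem, and Section 3 gives the smoothness template. Section 4 states the main results, Section 5 applies them to DRMs and CPT, and Section 6 concludes. The proofs are in the appendices.

## 2 Preliminaries

Consider an MDP with a state space $\mathscr S$ of size $K$, a finite action space $\mathscr A$, transition probabilities $p(s'|s,a)$, and a fixed initial state $S_0$. An *edge* is a triple $e=(s,a,s')$ with $p(s'|s,a)>0$, and a *path* is a sequence of consecutive edges. A reward function is a vector $r\in\mathbb R^{\mathscr E}$, where $\mathscr E$ is the set of edges. Rewards of the form $r(s,a)$ form a subspace $\mathbb R^{\mathscr S\times\mathscr A}$.

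Fix an integer $k\ge2$ and a number $\underline\pi>0$. Let $\Pi$ be the compact set of stationary policies with $\pi(a|s)\ge\underline\pi$ for all $s,a$. We make the following assumptions.

**(A1)** The MDP is communicating, i.e., there is a path from every state to every state.

**(A2)** $\pi_\theta\in\Pi$ for all $\theta\in\mathbb R^d$, and $\theta\mapsto\pi_\theta$ is $C^k$ with bounded derivatives up to order $k$.

A Gibbs policy with linear features, mixed with the uniform policy, satisfies (A2) for every $k$.

Under (A1), the graph has a period at most $K$, and the states split into cyclic classes. We use the following fact.

**(W)** If a path of length $n$ joins $s$ to $s'$, then so does a path of any length $n'\ge3K^2$ that is congruent to $n$ modulo the period.

This follows by applying Wielandt's theorem to the smallest cyclic class. That theorem states that all powers of a primitive $m\times m$ matrix with exponent at least $(m-1)^2+1$ are positive [Brualdi and Ryser, 1991].

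For $\gamma\in(0,1)$, the return under $\pi_\theta$ is
$$R^\theta=\sum_{t\ge0}\gamma^t r(e_t),\qquad e_t=(S_t,A_t,S_{t+1}).$$
Let $F_\theta$ be its distribution function, and let $q_\theta(u)=\inf\{x:F_\theta(x)\ge u\}$ for $u\in(0,1)$. Let $V^-(s)$ and $V^+(s)$ be the smallest and largest returns of infinite paths from $s$. We write $V^\pm=V^\pm(S_0)$ and set $q_\theta(0)=V^-$, $q_\theta(1)=V^+$.

A *distortion* is any non-decreasing $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. Its DRM is
$$\rho_g(\theta)=V^-+\int_{V^-}^{V^+}g(1-F_\theta(x))\,dx. \tag{1}$$
VaR and CVaR at level $u$ correspond to $g(t)=\mathbb 1\{t>1-u\}$ and $g(t)=(t-1+u)^+/u$, respectively. Following Vijayan and Prashanth [2023], we call a risk measure *smooth* if its gradient in $\theta$ is Lipschitz on $\mathbb R^d$.

Constants denoted by $C$ may depend on the MDP, $r$, $\gamma$, $k$ and the policy family. They never depend on $\theta$, the distortion, or the quantile level.

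**Definition 1.** The return is *$k$-regular* if the following hold for some constant $C$.

- **(R1)** $R^\theta$ has a density $f_\theta$, and $(x,\theta)\mapsto f_\theta(x)$ is $C^k$ on $\mathbb R\times\mathbb R^d$ with bounded derivatives.
- **(R2)** $f_\theta(x)\ge C^{-1}\min\{F_\theta(x),1-F_\theta(x)\}>0$ for all $\theta$ and all $x\in(V^-,V^+)$.
- **(R3)** For every $u\in(0,1)$, the map $\theta\mapsto q_\theta(u)$ is $C^k$, and its partial derivatives of orders $1,\dots,k$ are bounded by $C$.

## 3 Smoothness template

We cut a trajectory into blocks of $L$ steps. We call $L$ *admissible* if it is a multiple of the period and
$$L\ge20K^3,\qquad (1-\gamma)L\le\frac1{200K}. \tag{2}$$
For $y\in\mathbb R^{\mathscr E}$, let $Y(y)=\sum_{t<L}\gamma^ty(e_t)$. Writing $\mathbb E_s^\pi$ for expectation under $\pi$ from state $s$, define
$$Q^\pi(y)_{s,s'}=\mathbb E_s^\pi\big[e^{iY(y)}\mathbb 1\{S_L=s'\}\big],\qquad
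\delta_s^\pi(y)=\min_{h:\mathscr S\to\mathbb R}\Big(\mathbb E_s^\pi\big|e^{iY(y)}-e^{ih(S_L)}\big|^2\Big)^{1/2}.$$
The number $\delta_s^\pi(y)$ measures how far the phase of a block is from being determined by its final state. Minimizing over each $h(s')$ separately gives
$$\sum_{s'}|Q^\pi(y)_{s,s'}|=1-\tfrac12\delta_s^\pi(y)^2. \tag{3}$$
The characteristic function of the return is a product of such matrices. It decays quickly if enough of the factors contract.

**Definition 2.** The pair $(r,\gamma)$ is *non-resonant* if there are an admissible $L$ and constants $\eta,C>0$ with the following property. For every cyclic class $\mathscr C$, every $\pi\in\Pi$ and every $\xi\ge1$, the number
$$G=\#\Big\{n\ge0:\ \gamma^{2nL}\xi\ge1,\ \ \min_{s\in\mathscr C}\delta_s^\pi(\gamma^{2nL}\xi r)\ge\eta\Big\}$$
satisfies $\frac12\eta^2G\ge(k+2)\log\xi-C$.

Only the even blocks are counted. We keep the odd blocks to prove that the density is positive.

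**Proposition 1.** *Assume (A1)–(A2). If $(r,\gamma)$ is non-resonant, then the return is $k$-regular.*

The proof is in Appendix A.

## 4 Main results

Our first result holds for any given discount factor above an explicit threshold. The proofs for this section are in Appendix B.

**Theorem 1 (Almost every reward).** *There is an absolute constant $c>0$ for which the following holds. Assume (A1), $|\mathscr A|\ge3$, and*
$$1-\gamma\le\frac{c\,\underline\pi}{kK^8}. \tag{4}$$
*Then, for Lebesgue-almost every $r\in\mathbb R^{\mathscr E}$, the return is $k$-regular for every policy family satisfying (A2). In particular, every DRM is $C^k$, and there is a constant $L_{\rho'}$ such that*
$$\sup_g\|\nabla\rho_g(\theta_1)-\nabla\rho_g(\theta_2)\|\le L_{\rho'}\|\theta_1-\theta_2\|\qquad\forall\,\theta_1,\theta_2\in\mathbb R^d,$$
*where the supremum is over all distortions. The same holds for almost every $r$ in $r_0+\mathbb R^{\mathscr S\times\mathscr A}$, for any fixed $r_0\in\mathbb R^{\mathscr E}$.*

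The second result fixes the reward function. It therefore covers integer and sparse rewards, as well as MDPs with two actions.

**Theorem 2 (Almost every discount factor).** *Assume (A1), and fix $r$. Suppose that the paths from $S_0$ produce more than $K$ distinct reward sequences $(r(e_t))_{t\ge0}$. Then there is $c_0\in(0,1)$, depending only on the MDP, $r$ and $\underline\pi$, such that for almost every $\gamma\in(1-c_0/k,1)$ the return is $k$-regular for every policy family satisfying (A2).*

The hypothesis on $r$ is necessary, since otherwise the return takes at most $K$ values. The next result shows that a long horizon is also necessary.

**Proposition 2.** *Let $|\mathscr A|=3$ and $\underline\pi\le1/6$. Each statement below holds for some policy family satisfying (A2).*

1. *If $\gamma^K<1/2$, there are a communicating MDP with $K$ states and an open set of rewards for which VaR at level $1/3$ is discontinuous.*
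2. *If there is one state, the rewards are distinct, and $1-\gamma>4\underline\pi\log(e/(2\underline\pi))$, then VaR at some level is not locally Lipschitz.*
3. *If there is one state, the rewards are distinct, and $\gamma^k\le1-4\underline\pi$, then $F_\theta$ is not $C^k$ for some $\theta$.*

**Remark 1.** For fixed $K$, the threshold (4) has order $\underline\pi/k$. Part 3 shows that this order cannot be improved for $k$-regularity. Part 1 shows that at least one power of $K$ is needed. We do not claim that the exponent $8$ is optimal.

**Remark 2.** Removing the null set from either theorem, or allowing two actions in Theorem 1, would give power Fourier decay for all Bernoulli convolutions with $\gamma$ near one. Such decay fails when $1/\gamma$ is a Salem number [Peres et al., 2000, Section 5]. It would follow that Salem numbers do not accumulate at one, which to our knowledge is open.

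**Remark 3.** The threshold (4) does not involve the transition probabilities, so the chain may mix arbitrarily slowly. The constant $L_{\rho'}$ does depend on the MDP, and our proof does not give its numerical value.

## 5 Applications

In this section we assume (A1)–(A2) and that the return is $k$-regular. The omitted proofs are in Appendix C.

### 5.1 Distortion risk measures

For a distortion $g$, let $\nu_g$ be the probability measure on $[0,1]$ with $\nu_g((u,1])=g(1-u)$ for all but countably many $u$.

**Corollary 1.** *Every $\rho_g$ is $C^k$, with partial derivatives of orders $1,\dots,k$ bounded by the constant in (R3). Moreover,*
$$\nabla\rho_g(\theta)=-\int_{(0,1)}\frac{\nabla_\theta F_\theta(x)}{f_\theta(x)}\bigg|_{x=q_\theta(u)}\nu_g(du).$$

*Proof.* By (R1)–(R2), $F_\theta$ is continuous and strictly increasing on $[V^-,V^+]$. Applying Fubini's theorem to (1) gives $\rho_g(\theta)=\int q_\theta(u)\,\nu_g(du)$. The levels $0$ and $1$ contribute constants. By (R3), we may differentiate $k$ times under the integral. The formula follows from $F_\theta(q_\theta(u))=u$. ∎

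#### 5.1.1 DRM estimation

Jumps of $g$ at $0$ and $1$ contribute only a constant to $\rho_g$, so assume that $g$ is continuous at these two points. Generate $m$ independent trajectories under $\pi_\theta$, each truncated after $\lceil\log m/(1-\gamma)\rceil$ steps. With sorted returns $\tilde R_{(1)}\le\dots\le\tilde R_{(m)}$, set
$$\hat\rho_m(\theta)=\int\tilde R_{(\lceil mu\rceil)}\,\nu_g(du),\qquad
e_g(m)=\int\min\Big\{1,\frac1{\sqrt{mu(1-u)}}\Big\}\nu_g(du).$$

**Lemma 1.** *For all $\theta$ and $m$, $\ \mathbb E|\hat\rho_m(\theta)-\rho_g(\theta)|^2\le C\,e_g(m)^2$.*

By dominated convergence, $e_g(m)\to0$. For VaR, CVaR and every Lipschitz distortion, $e_g(m)=O(m^{-1/2})$.

#### 5.1.2 Convergence analysis

The OnP-SF algorithm of Vijayan and Prashanth [2023] performs $N$ updates
$$\theta_{j+1}=\theta_j+\frac{\alpha d}{n}\sum_{i=1}^n\frac{\hat\rho_m(\theta_j+\mu v_i)-\hat\rho_m(\theta_j-\mu v_i)}{2\mu}\,v_i,$$
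with fresh uniform unit vectors $v_i$, and returns a uniformly chosen $\bar\theta\in\{\theta_0,\dots,\theta_{N-1}\}$. Their Proposition 1 states the following. If $\rho$ is $L_\rho$-Lipschitz, $\nabla\rho$ is $L_{\rho'}$-Lipschitz, and the estimator has mean-square error at most $\sigma^2$ at every $\theta$, then
$$\mathbb E\|\nabla\rho(\bar\theta)\|^2\le\frac{2(\sup\rho-\rho(\theta_0))}{N\alpha}+3d^2L_{\rho'}\alpha\Big(\frac{\sigma^2}{2\mu^2}+L_\rho^2\Big)+3d^2\Big(\frac{\sigma^2}{\mu^2}+\frac{16e^2L_\rho^2}{n}+\frac{\mu^2L_{\rho'}^2}4\Big). \tag{5}$$

**Corollary 2.** *Set $\alpha=N^{-1/2}$, $\mu=N^{-1/4}$ and $n=\lceil\sqrt N\rceil$. Then*
$$\mathbb E\|\nabla\rho_g(\bar\theta)\|^2\le\frac{C\,(1+Ne_g(m)^2)}{\sqrt N}.$$
*Thus, with a large enough batch size, $O(1/\epsilon^2)$ iterations give $\mathbb E\|\nabla\rho_g(\bar\theta)\|^2\le\epsilon$, uniformly in $g$. For VaR, CVaR or a Lipschitz distortion, $m=O(N)$ suffices.*

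*Proof.* Substitute Corollary 1 and Lemma 1 into (5). ∎

### 5.2 Cumulative prospect theory

Let $x_*$ be a reference point, and let $v$ be a continuous increasing utility that is $C^k$ away from $x_*$. Let $w^\pm$ be distortions that are $C^k$ on $(0,1)$, with derivatives that may blow up at the endpoints. This includes the specification of Tversky and Kahneman [1992]. The CPT value is
$$\mathcal V(\theta)=\int_{x_*}^\infty w^+(1-F_\theta(x))\,dv(x)-\int_{-\infty}^{x_*}w^-(F_\theta(x))\,dv(x).$$

**Corollary 3.** *If $x_*\notin\{V^-,V^+\}$, then $\mathcal V$ is $C^k$ with bounded derivatives.*

## 6 Conclusions

In a typical communicating MDP with a long horizon and exploratory policies, all DRMs are smooth with a common constant. Policy gradient theory for smooth risk measures therefore applies to VaR and CVaR as they stand, and the CPT value is smooth as well.

The optimal power of $K$ in (4) and explicit smoothness constants remain open. So does the off-policy setting, where the importance sampling ratios of long trajectories are unbounded.

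## A Results for the smoothness template

Throughout this appendix, the conditions of Proposition 1 are in force.

### A.1 Smoothness of the density

**Lemma 2.** *(R1) holds for every initial state. The density exists for every $\pi\in\Pi$ and is jointly continuous in $(x,\pi)$.*

*Proof.* Fix a cyclic class $\mathscr C$. Since $L$ is a multiple of the period, we may restrict $Q_j=Q^\pi(\gamma^{jL}\xi r)$ to $\mathscr C\times\mathscr C$. Use the largest absolute row sum as the norm. By (3), $\|Q_j\|\le1$, and every factor $Q_{2n}$ counted in Definition 2 has norm at most $e^{-\eta^2/2}$. Changing the sign of $\xi$ only conjugates the matrices.

Let $j_0$ be the least $j\ge0$ with $\gamma^{jL}|\xi|<1$. Then $j_0\le C\log(2+|\xi|)$, and all counted factors have index below $j_0$. Hence, for any set $I$ of at most $k$ indices,
$$\prod_{j<j_0,\ j\text{ even},\ j\notin I}\|Q_j\|\le C(1+|\xi|)^{-k-2}=:\omega(\xi). \tag{6}$$

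The vector $\varphi_n=Q_0\cdots Q_{n-1}\mathbf 1$ lists, by initial state, the characteristic functions of the $nL$-step return. Take $\pi=\pi_\theta$, and let $\partial$ be any partial derivative in $\theta$ of order at most $k$. The probabilities of $L$-step paths have bounded derivatives, so
$$\|\partial Q_j\|\le C,\qquad \|\partial(Q_n\mathbf 1-\mathbf 1)\|\le C\gamma^{nL}|\xi|.$$
Each term in the Leibniz rule differentiates at most $k$ factors. Therefore (6) gives
$$\|\partial\varphi_{j_0}\|\le C(1+j_0)^k\omega(\xi),\qquad
\|\partial(\varphi_{n+1}-\varphi_n)\|\le C(1+n)^k\gamma^{(n-j_0)L}\omega(\xi)\quad(n\ge j_0).$$
Summing over $n$, the limit $\varphi$ is $C^k$ in $\theta$, with
$$\|\partial\varphi\|\le C\log^k(2+|\xi|)\,(1+|\xi|)^{-k-2}.$$
This remains integrable after multiplication by $|\xi|^k$, so Fourier inversion gives (R1).

Finally, $\varphi$ is continuous in $\pi$ and bounded by $\omega$ on $\Pi$. Joint continuity follows by dominated convergence. ∎

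### A.2 Positivity of the density

Define the *deficit* of an edge $e=(s,a,s')$ by
$$\kappa(e)=V^+(s)-r(e)-\gamma V^+(s')\ge0.$$
Every state has an outgoing edge with zero deficit. By telescoping, a trajectory from $s$ with return $R$ has total deficit
$$D=\sum_{t\ge0}\gamma^t\kappa(e_t)=V^+(s)-R.$$
Let $M=\max_e\kappa(e)$ and $W(s)=V^+(s)-V^-(s)$. Both are positive, because $D$ has a density. By (A1), from any state there is a path that traverses an edge of deficit $M$ at least $j$ times in its first $jK$ steps, for every $j$. We call such a path *costly*.

**Lemma 3.** *For every $\pi\in\Pi$ and every initial state $s$, the density of $D$ is positive on $(0,W(s))$.*

*Proof.* Let $U_s$ be the set on which this density is positive. Conditioning on the first edge gives
$$\kappa(e)+\gamma U_{s'}\subset U_s\qquad\text{for every edge }e=(s,a,s'). \tag{7}$$

*Step 1: positivity on one long interval.* Fix an initial state $o$, and let $\mathcal G$ be generated by the states $S_{jL}$, $j\ge0$. Given $\mathcal G$, the blocks are independent, and every $L$-step path with the prescribed endpoints has positive probability. Write $D=D_{\rm even}+D_{\rm odd}$ according to the parity of the blocks.

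The deficit of a block differs from minus its reward by a $\mathcal G$-measurable quantity. Its conditional characteristic function therefore has modulus $|Q_j|_{s,s'}/Q^\pi(0)_{s,s'}$, where $(s,s')=(S_{jL},S_{(j+1)L})$. The expectation of this modulus, given the past up to time $jL$, is at most $\|Q_j\|$. By (6),
$$\mathbb E\int\big|\mathbb E[e^{i\xi D_{\rm even}}\mid\mathcal G]\big|\,d\xi<\infty.$$
So, almost surely, $D_{\rm even}$ has a bounded continuous conditional density, which is positive at some point $x_{\mathcal G}$. The conditional density of $D$ is its convolution with the conditional law of $D_{\rm odd}$. It is thus positive on the conditional support of $D_{\rm odd}$, translated by $x_{\mathcal G}$. By Fourier inversion and Fubini's theorem, its expectation equals the density of $D$ at every point.

We now find an interval in that support. In each odd block, consider two paths with the prescribed endpoints. For the first $L-3K^2$ steps, one uses edges of zero deficit and the other is costly. Both then reach the endpoint by (W).

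The discounted deficit of the first path is at most $3K^2M$. Since $\gamma^L\ge1/2$, that of the second is at least $\frac M2(L/K-3K-1)$. By (2), the difference lies in $[ML/(4K),\,ML]$.

Let $a_j$ be this difference in block $2j+1$, multiplied by $\gamma^{(2j+1)L}$. By (2), $\gamma^{2L}/(1-\gamma^{2L})\ge50K$. Hence
$$a_j\le\sum_{i>j}a_i\quad\text{for all }j,\qquad\sum_ja_j\ge12ML\ge10KM.$$
By the first inequality, greedy selection represents every point of $[0,\sum_ja_j]$ as a subsum of $(a_j)$. The conditional support of $D_{\rm odd}$ thus contains an interval of length $10KM$.

Consequently, the conditional density of $D$ is almost surely positive on one of the countably many intervals $[5iKM,5(i+1)KM]$. Some $i$ occurs with positive probability, so $U_o$ contains an interval of length $5KM$.

*Step 2: a common interval.* From any $s$, take a path to $o$ of length $j<K$, with discounted deficit $b\in[0,KM]$. The map $x\mapsto b+\gamma^jx$ moves each point of $[0,M/(1-\gamma)]$ by at most $KM$. By (7), there is one interval $I$ of length $3KM$ contained in every $U_s$.

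*Step 3: filling the support.* Let $P_n(s)$ be the finite set of discounted deficits of $n$-step paths from $s$. It contains $0$.

Consecutive points of $P_n(s)$ are at most $M$ apart. Indeed, switching to edges of zero deficit from the last positive edge onward lowers the deficit by an amount in $(0,M]$.

For $n\ge2K$, costly paths give $\gamma\max P_n(s')\ge M(\gamma^K+\gamma^{2K})\ge M$. Thus, in the union
$$P_{n+1}(s)=\bigcup_{e=(s,a,s')}\big(\kappa(e)+\gamma P_n(s')\big),$$
the convex hull of each set contains the point $M$. Every gap of the union therefore lies in a gap of one of these sets. By induction, the gaps of $P_n(s)$ are at most $\gamma^{n-2K}M\le2\gamma^nM$.

By (7), $U_s$ contains $P_n(s)+\gamma^nI$. This set is an interval, because $I$ is longer than $2M$. Its endpoints tend to $0$ and $W(s)$ as $n\to\infty$. ∎

### A.3 Proof of Proposition 1

Lemma 2 gives (R1). By Lemmas 2–3 and compactness of $\Pi$, the density is bounded below on each compact subset of the interior of the support, uniformly in $\theta$. The implicit function theorem then gives (R2)–(R3) for quantiles lying in such a subset. It remains to obtain uniform bounds near the endpoints. We treat $V^+$; the same argument with $-r$ treats $V^-$.

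Let $\Phi_s(x,\theta)$ be the distribution function of $D$ from state $s$. Choose $x_0>0$ smaller than every $W(s)$ and every positive $\kappa(e)$. There is $c_1>0$ with $\partial_y\Phi_s(y,\theta)\ge c_1$ for all $s$, all $\theta$ and all $y\in[\gamma x_0,x_0]$.

Every $x\in(0,x_0]$ can be written as $\gamma^ny$ with $n\ge0$ and $y\in[\gamma x_0,x_0]$. The event $D\le\gamma^ny$ forces the first $n$ edges to have zero deficit. Hence, for $y$ in a neighborhood of this interval,
$$\Psi(y,\theta):=\Phi_{S_0}(\gamma^ny,\theta)=\sum_sZ_n(s,\theta)\,\Phi_s(y,\theta),$$
where $Z_n(s,\theta)$ is the probability of following $n$ edges of zero deficit and ending at $s$.

Each path probability in $Z_n$ contains $n$ policy factors. These are at least $\underline\pi$ and have bounded derivatives. Thus $|\partial Z_n|\le C(1+n)^kZ_n$ for derivatives of order at most $k$. With $z=\sum_sZ_n(s,\theta)>0$, it follows that
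$$\Psi\le z,\qquad\partial_y\Psi\ge c_1z,\qquad|\partial\Psi|\le C(1+n)^kz,$$
where $\partial$ is now any partial derivative in $(y,\theta)$ of order at most $k$.

The first two inequalities give (R2), since
$$f_\theta(V^+-x)=\gamma^{-n}\partial_y\Psi\ge c_1\Psi=c_1\big(1-F_\theta(V^+-x)\big).$$

For (R3), write locally $q_\theta(u)=V^+-\gamma^ny(\theta)$, where $\Psi(y(\theta),\theta)=1-u$. By implicit differentiation, each derivative of $y(\theta)$ of order $1,\dots,k$ is a fixed polynomial in the ratios $\partial\Psi/\partial_y\Psi$. The factor $z$ cancels in these ratios. The derivatives of $q_\theta(u)$ are therefore at most $C\gamma^n(1+n)^{k'}$, where $k'$ depends only on $k$. This is bounded uniformly in $n$. ∎

## B Proofs of the main results

The definition of $\delta_s^\pi$ and the triangle inequality give
$$\delta_s^\pi(y\pm y')\le\delta_s^\pi(y)+\delta_s^\pi(y'),\qquad\delta_s^\pi(y)\le L\|y\|_\infty. \tag{8}$$

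### B.1 Proof of Theorem 1

Let $L$ be the least multiple of the period with $L\ge C_0K^3/\underline\pi$, where $C_0$ is a large absolute constant. Then $L\le2C_0K^3/\underline\pi$, and (4) makes $L$ admissible when $c$ is small.

The first lemma finds a plane of rewards whose block sums cannot be tracked by $K$ states.

**Lemma 4.** *For each $\pi\in\Pi$, there is a linear map $B:\mathbb R^2\to\mathbb R^{\mathscr S\times\mathscr A}$ such that*
$$\delta_s^\pi(Bz)\ge\frac{|z|}{20K}\qquad\text{for all }s\text{ and all }|z|\le1.$$

*Proof.* Since $|\mathscr A|\ge3$, at each state we can choose mean-zero orthonormal functions $b_1(s,\cdot),b_2(s,\cdot)$ in $L^2(\pi(\cdot|s))$. Set
$$Bz=(z_1b_1+z_2b_2)\Big/\Big(\sum_{t<L}\gamma^{2t}\Big)^{1/2}.$$

First let $1/2\le|z|\le1$. The terms $X_t=\gamma^t(Bz)(S_t,A_t)$ of $Y=Y(Bz)$ are martingale differences. Their conditional variances $\sigma_t^2$ are deterministic and sum to $|z|^2$. Also, $|X_t|\le\varepsilon:=\sqrt{2/(\underline\pi L)}$.

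Let $Z$ be an independent standard normal variable. We claim that every bounded $1$-Lipschitz $\psi$ satisfies
$$|\mathbb E\psi(Y)-\mathbb E\psi(|z|Z)|\le2\varepsilon+\varepsilon\log(1+\varepsilon^{-2}). \tag{9}$$
This is a standard Lindeberg estimate [cf. Röllin, 2018], and we include the argument.

Put $\psi_\tau(x)=\mathbb E\psi(x+\sqrt\tau Z)$, so that $\|\psi_\tau'''\|_\infty\le1/\tau$. Let $\tau_t=\varepsilon^2+\sum_{j=t}^{L-1}\sigma_j^2$ and $Y_t=\sum_{j<t}X_j$. Compare $X_t$ with $\sigma_tZ$ by a Taylor expansion of $\psi_{\tau_{t+1}}$ at $Y_t$. The first two conditional moments agree, and $\tau_t\le2\tau_{t+1}$, so
$$|\mathbb E\psi_{\tau_{t+1}}(Y_{t+1})-\mathbb E\psi_{\tau_t}(Y_t)|\le\frac{(1+\mathbb E|Z|^3)\,\varepsilon\sigma_t^2}{6\tau_{t+1}}\le\varepsilon\,\frac{\tau_t-\tau_{t+1}}{\tau_t}.$$
These terms sum to at most $\varepsilon\log(\tau_0/\tau_L)$. Removing the extra variance $\varepsilon^2$ at both ends costs at most $2\varepsilon$. This proves (9). Its right side is $O(\varepsilon^{2/3})$, and hence at most $1/(40K)$ for large $C_0$.

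Given $h:\mathscr S\to\mathbb R$, take $\psi(x)=\min_{s'}|e^{ix}-e^{ih(s')}|$. Modulo $2\pi$, the set $\{\psi\le1/(2\pi K)\}$ consists of $K$ arcs of total length at most $1/2$. The density of $|z|Z$ modulo $2\pi$ is at most $2/\sqrt{2\pi}+1/(2\pi)<1$. Hence $\mathbb E\psi(|z|Z)\ge1/(4\pi K)$, and
$$\mathbb E|e^{iY}-e^{ih(S_L)}|\ge\mathbb E\psi(Y)\ge\frac1{4\pi K}-\frac1{40K}\ge\frac1{20K}.$$
Thus $\delta_s^\pi(Bz)\ge1/(20K)$ when $1/2\le|z|\le1$.

For general $0<|z|\le1$, take $n=\lfloor1/|z|\rfloor$. Then $1/2\le n|z|\le1$, and (8) gives $\delta_s^\pi(Bz)\ge\delta_s^\pi(nBz)/n\ge|z|/(20K)$. ∎

Let $\ell$ be the least integer with $\beta:=\gamma^{-2L\ell}\ge8K^{3/2}$. Then $\beta\le16K^{3/2}$. Set $\eta=1/(80K\beta)$, and define
$$N_J(\pi,\xi,r;t)=\#\{0\le j<J:\ \min_s\delta_s^\pi(\beta^{-j}\xi r)>t\}.$$

**Lemma 5.** *For almost every $r$, in either sense of Theorem 1, all sufficiently large $J$ satisfy*
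$$N_J(\pi,\xi,r;\eta)>J/10\qquad\text{for all }\pi\in\Pi\text{ and all }\xi\in[\beta^J,\beta^{J+1}].$$

*Proof.* *Step 1: one policy and one frequency.* Fix $\pi$, its map $B$, a vector $r_0\in\mathbb R^{\mathscr E}$, and a unit disc in $\mathbb R^2$. By (8) and Lemma 4, for every $y$ and $s$,
$$\delta_s^\pi(y+Bz)\le2\eta,\quad\delta_s^\pi(y+Bz')\le2\eta,\quad|z-z'|\le1\quad\Longrightarrow\quad|z-z'|\le1/\beta. \tag{10}$$

Fix $\xi\in[\beta^J,\beta^{J+1}]$ and a set $\mathcal J\subset\{0,\dots,J-1\}$ of size at most $J/10$. Let $X$ be the set of $z$ in the disc such that
$$\min_s\delta_s^\pi\big(\beta^{-j}\xi(r_0+Bz)\big)\le2\eta\qquad\text{for all }j\in\{0,\dots,J-1\}\setminus\mathcal J.$$
Since $\beta^{J-1}/\xi\ge\beta^{-2}$, we can split $X$ into at most $C$ pieces of diameter at most $\beta^{J-1}/\xi$. For $j=J-1,\dots,0$, we refine each piece of diameter at most $\beta^j/\xi$ into pieces of diameter at most $\beta^{j-1}/\xi$.

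- If $j\in\mathcal J$, a square grid does this with at most $4\beta^2$ pieces.
- If $j\notin\mathcal J$, split according to the state that attains the minimum. By (10), applied to the points $\beta^{-j}\xi z$, these $K$ pieces have the required diameter.

The final pieces have diameter at most $\beta^{-J}$. There are at most $2^J$ choices of $\mathcal J$, and $K\le\beta^{2/3}/4$. The set of $z$ in the disc with $N_J(\pi,\xi,r_0+Bz;2\eta)\le J/10$ therefore has area at most
$$C\,2^JK^J(4\beta^2)^{J/10}\beta^{-2J}\le C\beta^{-17J/15}.$$

*Step 2: all frequencies.* By (8), there is a grid of $C\beta^J$ frequencies such that moving $\xi$ to the nearest grid point changes each $\delta_s^\pi$ above by at most $\eta/2$. Hence the set of $z$ in the disc with
$$N_J(\pi,\xi,r_0+Bz;3\eta/2)\le J/10\quad\text{for some }\xi\in[\beta^J,\beta^{J+1}]$$
has area at most $C\beta^{-2J/15}$. This is summable in $J$.

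Let $\mathcal N_\pi$ be the set of rewards for which this event occurs for infinitely many $J$. It is a Borel set, because the event is closed for each $J$. By the Borel–Cantelli lemma, it meets every translate of the plane $B\mathbb R^2$ in a null set. By Fubini's theorem, it is null in $\mathbb R^{\mathscr E}$ and in every translate of $\mathbb R^{\mathscr S\times\mathscr A}$.

*Step 3: all policies.* By (3), $|\delta_s^\pi(y)^2-\delta_s^{\pi'}(y)^2|$ is at most twice the $\ell_1$ distance between the two laws of $L$-step paths. This bound does not depend on $y$. So $\Pi$ has a finite net that approximates every $\delta_s^\pi(\cdot)$ uniformly within $\eta/2$. Excluding $\mathcal N_\pi$ for the policies in this net completes the proof. ∎

To finish the proof of Theorem 1, take $r$ as in Lemma 5 and let $\xi$ be large. Apply the lemma to each frequency $\gamma^{2Li}\xi$, $0\le i<\ell$. Each has $J\ge\log_\beta\xi-2$. The resulting indices $n=i+\ell j$ are distinct, and all are counted in Definition 2. Using $\log(1/\gamma)\le2(1-\gamma)$, we get
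$$G\ge\frac\ell{10}\log_\beta\xi-C\ge\frac{\log\xi}{40L(1-\gamma)}-C.$$
Enlarging $C$ covers all $\xi\ge1$. Thus $(r,\gamma)$ is non-resonant whenever
$$1-\gamma\le\frac{\eta^2}{80L(k+2)}.$$
Since $\eta^2\ge1280^{-2}K^{-5}$ and $L\le2C_0K^3/\underline\pi$, this follows from (4) for a small absolute constant $c$. Proposition 1 and Corollary 1 complete the proof. ∎

### B.2 Proof of Theorem 2

Write $\|x\|_{\mathbb Z}$ for the distance from $x$ to the nearest integer. The following lemma is the Erdős–Kahane argument [Peres et al., 2000, Section 6], which we reproduce in the form we need.

**Lemma 6.** *There is an absolute $\varepsilon_0>0$ such that the following holds for almost every $\beta\in[2,4]$. For all large $J$ and all $x\in[1,\beta]$, at least $\varepsilon_0J$ indices $1\le j\le J$ satisfy $\|x\beta^j\|_{\mathbb Z}\ge\varepsilon_0$.*

*Proof.* Write $x\beta^j=n_j+\zeta_j$, with integers $n_j\ge2^j$ and $|\zeta_j|\le1/2$. Put $b_j=n_{j+1}-\beta n_j=\beta\zeta_j-\zeta_{j+1}$. Then
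$$\Big|n_{j+2}-\frac{n_{j+1}^2}{n_j}\Big|=\Big|b_{j+1}-\beta b_j-\frac{b_j^2}{n_j}\Big|\le32\max\{|\zeta_j|,|\zeta_{j+1}|,|\zeta_{j+2}|\}.$$
So $(n_j,n_{j+1})$ leaves at most $33$ choices for $n_{j+2}$. It leaves only one when the maximum is below $1/64$.

Take $\varepsilon_0\le1/64$. The number of sequences $(n_1,\dots,n_J)$ arising from pairs $(x,\beta)$ that violate the conclusion at $J$ is at most
$$C\,33^{3\varepsilon_0J}\sum_{i\le\varepsilon_0J}\binom Ji\le C\,2^{J/2},$$
provided $\varepsilon_0$ is small. Each sequence confines $\beta$ to within $5\cdot2^{-J}$ of $n_J/n_{J-1}$. The Borel–Cantelli lemma completes the proof. ∎

Choose $n_1$ such that $K+1$ reward sequences from $S_0$ have distinct prefixes of length $n_1$. Two of the corresponding paths end at the same state. Their discounted rewards differ by a nonzero polynomial $\Delta(\gamma)$.

Fix a multiple $L\ge20K^3+n_1$ of the period. It is admissible for $\gamma$ near one. By (W), for each cyclic class $\mathscr C$ there is $t<4K^2$ such that every $s\in\mathscr C$ has a path of length $t$ to $S_0$. Follow this path by either of the two paths above, and then by a common continuation.

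This gives two $L$-step paths from $s$ with the same endpoint, whose rewards differ by $\gamma^t\Delta(\gamma)$. Each has probability at least $w=(\underline\pi p_{\min})^L$, where $p_{\min}$ is the least positive transition probability. With $\lambda=\gamma^t|\Delta(\gamma)|/(2\pi)$, it follows that
$$\delta_s^\pi(\xi r)^2\ge\frac w2\big|e^{i\xi\gamma^t\Delta(\gamma)}-1\big|^2\ge w\|\lambda\xi\|_{\mathbb Z}^2\qquad\text{for all }s\in\mathscr C\text{ and all policies in }\Pi.$$

Let $\ell$ be the least integer with $\beta=\gamma^{-2L\ell}\ge2$, so that $\beta\le4$. There are countably many possible values of $\ell$. Hence, for almost every $\gamma$ near one, $\beta$ satisfies Lemma 6 and $\lambda>0$.

For large $\xi$ and each $0\le i<\ell$, write $\lambda\gamma^{2Li}\xi=x\beta^J$ with $x\in[1,\beta]$, and apply Lemma 6. Its index $j$ corresponds to $n=i+\ell(J-j)$ in Definition 2. Discard the boundedly many $n$ with $\gamma^{2nL}\xi<1$. With $\eta=\varepsilon_0\sqrt w$, we obtain
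$$G\ge\frac{\varepsilon_0\log\xi}{4L(1-\gamma)}-C.$$
Neither $L$ nor $\eta$ depends on $\gamma$ or $k$. So $(r,\gamma)$ is non-resonant when $1-\gamma\le c_0/k$, and Proposition 1 applies. ∎

### B.3 Proof of Proposition 2

We specify the policies near $\theta=0$. Each family extends to $\mathbb R$ so as to satisfy (A2).

*Part 1.* Let every action move one step around a cycle of $K$ states. At $S_0$, let the three actions pay $0,1,1$, and let all other rewards be zero. The return is at most $\gamma^K/(1-\gamma^K)<1$ if $A_0$ is the first action, and at least $1$ otherwise. This gap persists under small changes of the rewards.

Give the first action probability $1/3+\theta$ at $S_0$. Then $F_\theta=1/3+\theta$ on the gap, so $q_\theta(1/3)$ jumps across it at $\theta=0$.

*Part 2.* Order the rewards as $r_1<r_2<r_3$, and take $\pi_\theta=(1-4\underline\pi-\theta,\ 2\underline\pi,\ 2\underline\pi+\theta)$. The entropy $H$ of $\pi_0$ is at most $4\underline\pi\log(e/(2\underline\pi))<\log(1/\gamma)$. With probability tending to one, the first $n$ actions lie in a set of $e^{n(H+o(1))}$ strings. Each string confines $R^0$ to an interval of length $O(\gamma^n)$. The law of $R^0$ is therefore singular.

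Choose $x\in(V^-,V^-+r_3-r_1)$ with $F_0'(x)=0$. Put $u=F_0(x)\in(0,1)$ and $b=\mathbb P(r_1+\gamma R^0\le x)>0$. For $\theta>0$, $R^\theta$ stochastically dominates the return obtained by using $\pi_\theta$ at time $0$ and $\pi_0$ afterwards. Thus, for any fixed $\Lambda>0$ and all small $\theta>0$,
$$F_\theta(x+\Lambda\theta)\le F_0(x+\Lambda\theta)-b\theta=u-b\theta+o(\theta)<u.$$
Hence $q_\theta(u)\ge x+\Lambda\theta\ge q_0(u)+\Lambda\theta$. Since $\Lambda$ is arbitrary, the claim follows.

*Part 3.* Use the same $\pi_0$. Choosing the first action $n$ times in a row gives
$$F_0\big(V^-+\gamma^n(V^+-V^-)\big)\ge(1-4\underline\pi)^n\ge\gamma^{kn}.$$
A $C^k$ function that vanishes to the left of $V^-$ is $o((x-V^-)^k)$ as $x\downarrow V^-$. So $F_0$ is not $C^k$. ∎

## C Results for the applications

### C.1 The estimation error of the DRM

*Proof of Lemma 1.* Truncation changes each order statistic by at most $C/m\le Ce_g(m)$, so we may work with untruncated returns. Their order statistics are distributed as $q_\theta(U_{(i)})$, where the $U_{(i)}$ are uniform order statistics.

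Fix $u\in(0,1)$, and let $\bar u=\min\{u,1-u\}$. Then
$$|q_\theta(u')-q_\theta(u)|\le C\min\{1,|u'-u|/\bar u\}.$$
This follows from (R2) when $|u'-u|\le\bar u/2$, and from boundedness of the return otherwise.

For $i=\lceil mu\rceil$, the mean of $U_{(i)}$ is within $1/m$ of $u$, and its variance is at most $(\bar u+1/m)/m$. Therefore
$$\mathbb E|q_\theta(U_{(i)})-q_\theta(u)|^2\le C\min\{1,1/(m\bar u)\}.$$
The result follows from Minkowski's inequality with respect to $\nu_g$, since $u(1-u)\le\bar u$. ∎

### C.2 Smoothness of the CPT value

*Proof of Corollary 3.* We treat the first integral in $\mathcal V$; the second is symmetric. Let $\chi$ be a smooth cutoff equal to $1$ near $x_*$, supported in a compact interval that avoids $V^\pm$. Split $dv=\chi\,dv+(1-\chi)\,dv$.

If that interval lies outside $[V^-,V^+]$, then $F_\theta$ is identically $0$ or identically $1$ on it. Otherwise, there are two fixed finite paths that force the return below and above the interval, respectively. By (A2), $F_\theta(x)$ then stays in a compact subset of $(0,1)$, uniformly in $\theta$.

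In either case, $w^+(1-F_\theta(x))$ is $C^k$ in $\theta$ with uniformly bounded derivatives on the support of $\chi$. Since $\chi\,dv$ is a finite measure, its contribution is $C^k$ with bounded derivatives.

For the remainder, let $v_1(x)=\int_{x_*}^{\max\{x,x_*\}}(1-\chi)\,dv$, which is $C^k$ on $\mathbb R$. As in Corollary 1,
$$\int w^+(1-F_\theta(x))\,dv_1(x)=\int v_1(q_\theta(u))\,\nu_{w^+}(du).$$
By (R3), this is also $C^k$ with bounded derivatives. ∎
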